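\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\let\vec=\boldsymbol
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{A Pathwise Proof of Coverage for\\ Hawkes Network Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hawkes processes describe how events at one node of a network trigger events at others. Wang, Xie, Cuozzo, Mak and Xie gave non-asymptotic confidence sets for the influence parameters of such a network, based on a concentration inequality for the score function. The usual proof of this inequality builds an exponential local martingale, localizes it, and applies Fatou's lemma and Markov's inequality. We give a proof without these steps. Capping the exponential at the rejection threshold before differentiating it yields a deterministic inequality whose integrand lies in $[-1,1]$. The theorem follows by taking one expectation and using the definition of the intensity. The argument covers every predictable choice of directions, with no boundedness or integrability condition on them.
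\end{abstract}

\section{Introduction}

Networks of Hawkes processes are a standard model for mutually exciting events, such as the spikes of a population of neurons. An edge of the network corresponds to a nonzero influence parameter, so deciding which edges are present calls for confidence sets that are valid over a finite observation window. Wang, Xie, Cuozzo, Mak and Xie \cite{wang2020} construct such sets. Their main result says that the score, measured along a direction that may depend on the past, exceeds its intrinsic variance by $\ln(1/\varepsilon)$ with probability at most $\varepsilon$.

The obstacle in proving this is integrability. The exponential of the statistic has zero drift formally, but its increments are unbounded and its expectation can decrease strictly. The proof in \cite{wang2020} computes an infinitesimal conditional expectation and concludes that the exponential is a martingale, which it need not be (Appendix~\ref{app:examples}). The textbook remedy is to stop the process along a sequence of stopping times and pass to the limit.

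In this paper, we remove the obstacle by changing the function that is differentiated. For a tail bound, it does not matter how far the exponential rises above the threshold, so we cut it off there. The capped process takes values in $[0,1]$, hence has bounded jumps, and the cap can only lower its drift.

\medskip\noindent
{\bf Contributions.} (1) We prove the coverage and concentration statements of \cite[Theorems 3.2 and 3.3, Corollary 1]{wang2020}, with the same constants, from one lemma of calculus. The proof uses no stopping time, no local martingale or supermartingale, and no limit of expectations. (2) The same lemma covers infinite intrinsic variance, which occurs for some of the gamma kernels allowed in \cite{wang2020}. The complete argument is Appendix~\ref{app:main}. We do not revisit the asymptotic width of the sets.

\medskip\noindent
{\bf Related Work.} The exponential supermartingale of a counting process is classical; see Br\'emaud \cite[Chapter VI, Theorem 2]{bremaud}. It gives the simplest earlier proof that we know, and Section~\ref{sec:comparison} compares that proof with ours. Van de Geer \cite{vandegeer} and Hansen, Reynaud-Bouret and Rivoirard \cite{hansen} use exponential supermartingales to obtain Bernstein-type bounds for counting processes. Sokol and Hansen \cite{sokol} give conditions under which the exponential is a true martingale, and Howard et al.\ \cite{howard} develop the general framework of such bounds.

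The two ideas that we combine also have a history. Acciaio et al.\ \cite{acciaio} derive Doob's moment inequalities by taking expectations in deterministic inequalities, and Gushchin \cite{gushchin} does the same for level-crossing probabilities. Beiglb\"ock and Nutz \cite{beiglbock} relate this approach to concave envelopes and Burkholder's method. Our cap $\min\{1,u\}$ is the concave envelope of $\mathbf 1\{u\ge1\}$ on $[0,\infty)$. In sequential testing, Wang and Ramdas \cite{wangramdas} use truncation to handle nonintegrable supermartingales, and Fischer and Ramdas \cite{fischer} truncate at the threshold to avoid overshoot. Those works cap a process already known to be a supermartingale. Here the cap replaces the proof of that property. We are not aware of an earlier proof of the counting-process bound along these lines, and we claim novelty only for the proof.

\section{Background}

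Consider a Hawkes network with $D$ nodes and filtration $(\mathcal H_t)$, observed up to time $T$. As in \cite{wang2020}, $N_t^i$ counts the events at node $i$ in $[0,t)$, and $\int_0^t$ means integration over $[0,t)$. The intensity at node $i$ is
\[
\lambda_i(t)=\mu_i+\vec\alpha_i^\intercal\vec\eta_i(t),\qquad
\eta_{ij}(t)=\int_0^t\varphi_{ij}(t-\tau)\,dN_\tau^j .
\]
The background rate $\mu_i>0$ and the nonnegative, locally integrable kernels $\varphi_{ij}$ are known. The influence vector $\vec\alpha_i$ is unknown.

\medskip\noindent
{\bf Notation.} The node $i$ is fixed throughout. The true parameter is $\vec\alpha_i^*\ge0$, and $\lambda_i^*$ is its intensity. Candidate parameters range over those $\vec\alpha_i\in\R^D$ for which $\lambda_i$ is positive. We set $e^{-\infty}=0$.

\subsection{Conditional intensity}

A process is {\it predictable} if it is measurable for the $\sigma$-field generated by the adapted left-continuous processes. By definition \cite[Chapter II]{bremaud}, $N^i$ has intensity $\lambda_i^*$ when $\lambda_i^*$ is almost surely integrable on $[0,T]$ and
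\begin{equation}\label{eq:intensity}
\E\int_0^T G_t\,dN_t^i=\E\int_0^T G_t\,\lambda_i^*(t)\,dt
\end{equation}
for every nonnegative predictable $G$. A finite Hawkes network with locally integrable kernels has $\E N_T^i<\infty$ \cite[Remark 5(i) and Theorem 6]{delattre}. Hence \eqref{eq:intensity} also holds for bounded predictable $G$ of either sign, with both sides finite. Remark~\ref{rem:general} shows how to do without the finite mean.

\subsection{Score function and intrinsic variance}

For a predictable $\R^d$-valued process $\vec z$, with $d=D$, the score increment and the intrinsic variance of \cite{wang2020} are
\begin{align*}
dS_{i,t}(\vec\alpha_i)&=\lambda_i^{-1}(t)\,\vec\eta_i(t)\,\big(dN_t^i-\lambda_i(t)\,dt\big),\\
V_i(\vec z,\vec\alpha_i)&=\int_0^T\big(e^{h_t}-h_t-1\big)\lambda_i(t)\,dt,
\qquad\text{where } h_t=\frac{\vec z^\intercal(t)\vec\eta_i(t)}{\lambda_i(t)} .
\end{align*}
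The score is $S_i(\vec\alpha_i)=\int_0^T dS_{i,t}(\vec\alpha_i)$. In the statistic of interest, the two terms $\int h_t\lambda_i(t)\,dt$ cancel:
\begin{equation}\label{eq:statistic}
\int_0^T\vec z^\intercal(t)\,dS_{i,t}(\vec\alpha_i)-V_i(\vec z,\vec\alpha_i)
=\int_0^T h_t\,dN_t^i-\int_0^T\big(e^{h_t}-1\big)\lambda_i(t)\,dt .
\end{equation}
We denote the right side by $g(\vec z,\vec\alpha_i)$. It is always defined in $[-\infty,\infty)$, and it equals the left side whenever the latter is defined.

\section{Main Results}

We first state the results of \cite{wang2020}, and then the deterministic inequality that implies them. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Confidence sets and the concentration bound}

\begin{theorem}[Confidence set with fixed directions; Theorem 3.2 of \cite{wang2020}]\label{thm:fixed}
Let $\varepsilon\in(0,1)$ and $\vec z_1,\dots,\vec z_K\in\R^D$. With probability at least $1-\varepsilon$, the true parameter $\vec\alpha_i^*$ belongs to
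\[
\mathcal C_{i,\varepsilon}=\big\{\vec\alpha_i:\ \vec z_k^\intercal S_i(\vec\alpha_i)-V_i(\vec z_k,\vec\alpha_i)\le\ln(K/\varepsilon),\ k=1,\dots,K\big\}.
\]
\end{theorem}

This set is called a polyhedron in \cite{wang2020}. That description fits the linearized set computed there, but the exact set need not be convex (Appendix~\ref{app:examples}). The content of the theorem is the coverage, which comes from the following bound.

\begin{theorem}[Concentration with adapted directions; Theorem 3.3 of \cite{wang2020}]\label{thm:adapted}
For every predictable $\R^D$-valued process $\vec z$ and every $\varepsilon\in(0,1)$,
\[
\Pr\left(\int_0^T\vec z^\intercal(t)\,dS_{i,t}(\vec\alpha_i^*)-V_i(\vec z,\vec\alpha_i^*)\ge\ln(1/\varepsilon)\right)\le\varepsilon .
\]
\end{theorem}

\begin{corollary}[Confidence set with adapted directions]\label{cor:adapted}
Let $\vec z_k(t,\vec\alpha_i)$, $k=1,\dots,K$, be directions that are predictable when $\vec\alpha_i=\vec\alpha_i^*$. With probability at least $1-\varepsilon$, the true parameter belongs to
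\[
\big\{\vec\alpha_i:\ g(\vec z_k(\cdot,\vec\alpha_i),\vec\alpha_i)\le\ln(K/\varepsilon),\ k=1,\dots,K\big\}.
\]
\end{corollary}

Corollary 1 of \cite{wang2020} is the case $K=2D$, with directions built from a running estimate of the Fisher information.

\begin{remark}[Adapted directions]\label{rem:adapted}
The hypothesis in \cite{wang2020} is that $\vec z$ is measurable and adapted to $(\mathcal H_{t^-})$. On the space of event sequences with its natural filtration, every such process is predictable, so Theorem~\ref{thm:adapted} covers all of them. If the filtration is completed, the hypothesis has to be read as predictability for the bound to be true. Appendix~\ref{app:remarks} checks both points.
\end{remark}

\subsection{A pathwise inequality}

The idea is to follow the running value $X_t$ of the statistic through the quantity $Y_t=\min\{1,\varepsilon e^{X_t}\}$. It starts at $\varepsilon$, and it ends at $1$ exactly when $X_T\ge\ln(1/\varepsilon)$. Let $G_t$ be the jump that $Y$ would make if an event occurred at time $t$. Between events, the slope of $Y$ is at most $-G_t$ times the intensity, which offsets the expected jumps. This holds on each path separately.

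\begin{lem}[Capped exponential]\label{lem:path}
Let $N$ be the counting measure of a finite set of events in $[0,T)$. Let $\lambda:[0,T]\to[0,\infty)$ be integrable, let $h:[0,T]\to\R$ be measurable, and let $\varepsilon\in(0,1)$. Define
\begin{gather*}
X_t=\int_0^t h_s\,dN_s-\int_0^t(e^{h_s}-1)\lambda_s\,ds\ \in[-\infty,\infty),\\
Y_t=\min\{1,\varepsilon e^{X_t}\},\qquad G_t=\min\{1,\varepsilon e^{X_t+h_t}\}-Y_t\ \in[-1,1].
\end{gather*}
Then
\begin{equation}\label{eq:path}
Y_T\le\varepsilon+\int_0^T G_t\,(dN_t-\lambda_t\,dt).
\end{equation}
\end{lem}

Since $G$ is bounded, the integral in \eqref{eq:path} has mean zero by \eqref{eq:intensity}, and Theorem~\ref{thm:adapted} follows.

\begin{remark}[Scope]\label{rem:general}
The proof gives $\E\min\{1/\varepsilon,e^{X_T}\}\le1$ for every $\varepsilon\in(0,1)$. Letting $\varepsilon\downarrow0$ recovers the classical bound $\E e^{X_T}\le1$. Neither stationarity nor the form of the intensity is used, and the filtration may include covariates. The tail bound also extends to nonexplosive counting processes with $\E N_T^i=\infty$ (Appendix~\ref{app:remarks}).
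\end{remark}

\section{Comparison of Proofs}\label{sec:comparison}

In this section, we set the new argument beside the classical one. Write $N=N^i$, $\lambda=\lambda_i^*$ and $M=e^X$. The classical proof assumes that $\int_0^Te^{h_t}\lambda_t\,dt$ is almost surely finite; see \cite[Section 7.3]{hansen}. It can be reduced to a citation of the supermartingale property of $M$, but that property contains all the work. Starting from \eqref{eq:intensity}, as we do, it has five steps.
\begin{enumerate}
\item Differentiate between events to get $M_t=1+\int_0^tM_s(e^{h_s}-1)(dN_s-\lambda_s\,ds)$.
\item Introduce the stopping times at which $\int_0^tM_s|e^{h_s}-1|\lambda_s\,ds$ reaches $n$, and check that they eventually exceed $T$.
\item Apply \eqref{eq:intensity} to each stopped integrand.
\item Use Fatou's lemma to get $\E M_T\le1$.
\item Apply Markov's inequality.
\end{enumerate}
Steps 2 and 4 cannot just be omitted, because the integrand in step 1 need not be integrable (Appendix~\ref{app:examples}). Removing the finiteness assumption takes a further argument, such as truncating $h$.

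Our proof has two steps: differentiate between events, and apply \eqref{eq:intensity} once to a bounded integrand. Steps 2 and 4 disappear, and step 5 is absorbed in the choice of $Y$. The price is one extra case in the derivative, namely $Y_t=1$, where the derivative is zero. Infinite variance is handled on a single path, since $Y$ and $G$ vanish once $X$ is $-\infty$.

Another classical route reads $M_T$ as the likelihood ratio obtained by replacing $\lambda$ with $e^h\lambda$; see \cite{jacod}. It needs the likelihood formula for the network, and a proof that the likelihood of an arbitrary, possibly explosive, predictable intensity has total mass at most one. The second fact is the inequality $\E M_T\le1$ in another form. Our proof needs neither.

\section*{Broader Impact}

This work changes the justification of an existing method and leaves the method itself unchanged. A more elementary proof may make the guarantee easier to verify and to carry over to other event models. The guarantee still depends on a correctly specified intensity, and it applies to the exact confidence sets, not to their linear approximations.

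\begin{thebibliography}{99}

\bibitem{acciaio} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. {\it Annals of Applied Probability}, 23(4):1494--1505, 2013.

\bibitem{beiglbock} M.~Beiglb\"ock and M.~Nutz. Martingale inequalities and deterministic counterparts. arXiv:1401.4698, 2014.

\bibitem{bremaud} P.~Br\'emaud. {\it Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{delattre} S.~Delattre, N.~Fournier and M.~Hoffmann. High dimensional Hawkes processes. arXiv:1403.5764, 2014. Published as Hawkes processes on large networks, {\it Annals of Applied Probability}, 26(1), 2016.

\bibitem{fischer} L.~Fischer and A.~Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076, 2024.

\bibitem{gushchin} A.~A.~Gushchin. On pathwise counterparts of Doob's maximal inequalities. arXiv:1410.8264, 2014.

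\bibitem{hansen} N.~R.~Hansen, P.~Reynaud-Bouret and V.~Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. {\it Bernoulli}, 21(1):83--143, 2015.

\bibitem{howard} S.~R.~Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. {\it Probability Surveys}, 17:257--317, 2020.

\bibitem{jacod} J.~Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. {\it Z.\ Wahrscheinlichkeitstheorie verw.\ Gebiete}, 31:235--253, 1975.

\bibitem{sokol} A.~Sokol and N.~R.~Hansen. Exponential martingales and changes of measure for counting processes. arXiv:1205.2244, 2012.

\bibitem{vandegeer} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\it Annals of Statistics}, 23(5):1779--1801, 1995.

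\bibitem{wang2020} Haoyun Wang, Liyan Xie, Alex Cuozzo, Simon Mak and Yao Xie. Uncertainty quantification for inferring Hawkes networks. {\it Advances in Neural Information Processing Systems}, 33, 2020. arXiv:2006.07506.

\bibitem{wangramdas} Hongjian Wang and Aaditya Ramdas. The extended Ville's inequality for nonintegrable nonnegative supermartingales. arXiv:2304.01163, 2023.

\end{thebibliography}

\appendix

\section{Examples: Gamma, exponential and box kernels}\label{app:examples}

These examples support comments made above. The proofs do not depend on them.

\medskip\noindent
{\bf The intrinsic variance can be infinite.} Take $D=1$, $\mu=1$ and $\alpha^*=0$, so that $N$ is a unit Poisson process. Use the gamma kernel $\varphi(t)=e^{-t}/\sqrt{\pi t}$ and the constant direction $z=1$. Then $h_t=0$ up to the first event $t_1$, and $h_t\ge\varphi(t-t_1)$ afterwards, so $e^h$ is not integrable to the right of $t_1$. Thus $V=\infty$ and $M_T=0$ if $t_1<T$, while $M_T=1$ otherwise. In particular, $\E M_T=e^{-T}<1$.

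\medskip\noindent
{\bf Finite variance does not make $M$ a martingale.} Keep the same $N$ and use $\varphi(t)=e^{-t}$. Let $z(t)=2\ln(1+N_t)/\eta(t)$ after the first event, and $z(t)=0$ until then. Now $e^{h_t}=(1+N_t)^2$, so $V$ is finite. A path with $n$ events has density $e^{-T}$, and on such a path
\[
e^{-T}M_T=\Big(\prod_{k=1}^nk^2\Big)\exp\Big(-\int_0^T(1+N_t)^2dt\Big).
\]
This is the density of the same path for a pure birth process with holding times $\xi_k/k^2$, where the $\xi_k$ are independent unit exponentials. Integrating over the event times and summing over $n$ gives
\[
\E M_T=\Pr\Big(\sum_{k\ge1}\xi_k/k^2>T\Big)\le\frac{\pi^2}{6T}.
\]
For $T\ge2$ this is less than one. It follows that $\E\int_0^TM_t|e^{h_t}-1|\,dt=\infty$, since otherwise step 1 of Section~\ref{sec:comparison} and \eqref{eq:intensity} would give $\E M_T=1$.

\medskip\noindent
{\bf The exact set need not be convex.} Take $D=i=3$, $\mu_3=1$, $\varphi_{3j}=\mathbf 1_{[0,1]}$ and $T=5$. Suppose that the only events are one at node 1 near time $1$ and one at node 2 near time $3$. For $K=1$ and $\vec z=(-1,-1,0)^\intercal$,
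\[
g(\vec z,\vec\alpha_3)=\psi(1+\alpha_{31})+\psi(1+\alpha_{32}),\qquad \psi(u)=u(1-e^{-1/u}).
\]
Here $\psi''(u)=-u^{-3}e^{-1/u}<0$. If $\ln(1/\varepsilon)=\psi(1)+\psi(3)$, then $\mathcal C_{3,\varepsilon}$ contains $(2,0,0)$ and $(0,2,0)$ but not their midpoint.

\section{Proofs}\label{app:proofs}

\subsection{Main results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Suppose first that $X_T$ is finite, so that $(e^h-1)\lambda$ is integrable. At an event $t$, $X$ jumps by $h_t$, so $Y$ jumps by exactly $G_t$. Between events, $X$ is absolutely continuous, and so is $Y$, being a Lipschitz function of $X$. At almost every such $t$, both are differentiable and $X_t'=-(e^{h_t}-1)\lambda_t$. There are two cases.
\begin{itemize}
\item If $Y_t<1$, then $Y=\varepsilon e^X$ near $t$, so $Y_t'=-(\varepsilon e^{X_t+h_t}-Y_t)\lambda_t\le-G_t\lambda_t$.
\item If $Y_t=1$, then $Y$ has a maximum at $t$ and $G_t\le0$, so $Y_t'=0\le-G_t\lambda_t$.
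\end{itemize}
Adding the jumps and the integral of $Y'$ to $Y_0=\varepsilon$ gives \eqref{eq:path}.

If $X_T=-\infty$, then $Y_T=0$, and $G$ vanishes outside the initial interval $J=\{t:X_t>-\infty\}$. For $t\in J$, the finite case with $t$ in place of $T$ gives
\[
0\le Y_t+G_tN(\{t\})\le\varepsilon+\int_{[0,t]}G_s\,(dN_s-\lambda_s\,ds).
\]
Since $G$ is bounded, letting $[0,t]$ increase to $J$ gives \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, Theorem~\ref{thm:adapted} and Corollary~\ref{cor:adapted}]
Apply Lemma~\ref{lem:path} to each path, with $N=N^i$, $\lambda=\lambda_i^*$ and $h=\vec z^\intercal\vec\eta_i/\lambda_i^*$. By \eqref{eq:statistic}, $X_T=g(\vec z,\vec\alpha_i^*)$. The process $h$ is predictable. So is $X$, because it is adapted and left-continuous (by monotone convergence where it equals $-\infty$). Hence $G$ is predictable and bounded, and \eqref{eq:path} and \eqref{eq:intensity} give
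\[
\Pr\big(X_T\ge\ln(1/\varepsilon)\big)=\Pr(Y_T=1)\le\E Y_T
\le\varepsilon+\E\int_0^TG_t\,\big(dN_t^i-\lambda_i^*(t)\,dt\big)=\varepsilon .
\]
This is Theorem~\ref{thm:adapted}. Applying it at level $\varepsilon/K$ to each $\vec z_k(\cdot,\vec\alpha_i^*)$ and taking a union bound, as in \cite{wang2020}, proves Corollary~\ref{cor:adapted}. Constant directions give Theorem~\ref{thm:fixed}.
\end{proof}

\subsection{Remarks on the hypotheses}\label{app:remarks}

\begin{proof}[Proof of Remark~\ref{rem:adapted}]
The first point is standard, and we include the argument for completeness. For an event sequence $\omega$, let $k_t\omega$ be the sequence of its events strictly before $t$. The map $k_t$ generates $\mathcal H_{t^-}$ and satisfies $k_tk_t=k_t$, so adaptedness gives $\vec z(t,\omega)=\vec z(t,k_t\omega)$. For each node $j$ and bounded Borel set $B$, the count $N^j(B\cap[0,t))$ is adapted and left-continuous. Thus $(t,\omega)\mapsto(t,k_t\omega)$ is measurable for the predictable $\sigma$-field. Composing it with the jointly measurable map $\vec z$ shows that $\vec z$ is predictable.

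For the second point, let $\vec z(t)=(c,\dots,c)^\intercal$ at the event times of node $i$, and $\vec z(t)=\vec 0$ elsewhere. At each fixed $t$ this vanishes almost surely, so it is adapted to the completion of $(\mathcal H_{t^-})$. Yet as $c\to\infty$, the statistic tends to infinity on every path where $\vec\eta_i\ne\vec 0$ at some event of node $i$. If such paths have positive probability, the bound fails for small $\varepsilon$ and large $c$.
\end{proof}

\begin{proof}[Proof of the extension in Remark~\ref{rem:general}]
Assume only that $N_T^i<\infty$ almost surely, and replace $h_t$ by $h_t\mathbf 1\{N_t^i<n\}$. The corresponding $G$ vanishes after the $n$-th event. Both sides of \eqref{eq:intensity} are then at most $n$ for $|G|$, so the proof above applies. The statistic is unchanged when $N_T^i<n$. Therefore $\Pr(X_T\ge\ln(1/\varepsilon))\le\varepsilon+\Pr(N_T^i\ge n)$, and we let $n\to\infty$.
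\end{proof}

\end{document}
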